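\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Approximate Equilibria of Competitive Diffusion with Nonnegative Weights:\\ Forests and the Cost of Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the competitive diffusion game, each player seeds one vertex of a vertex-weighted graph, and the seeds spread along the edges. A vertex that two players reach simultaneously turns neutral and blocks both. A pure Nash equilibrium may fail to exist even on a path, so we ask how close to one the players can always get. An $\alpha$-equilibrium is a pure profile in which no player can increase her utility by a factor of more than $\alpha$. We prove that every forest with nonnegative integer weights has a $16$-equilibrium for every number of players. More generally, every graph with such weights and cyclomatic number $r$ has an $O(r+1)$-equilibrium. Both can be found in polynomial time, with the weights given in binary. The linear dependence on $r$ is optimal, already for two players on unweighted graphs. We also show that no constant below $2$ suffices for weighted paths, and that no constant at all suffices for unweighted cacti or for trees with one vertex of negative weight.
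\end{abstract}

\section{Introduction}

A firm that markets a product by word of mouth must decide whom to approach first, and the right choice depends on whom its competitors approach. Alon \emph{et al.}~\cite{Alon} introduced the \emph{competitive diffusion game} to study on which social networks such a competition has a stable outcome. Ito \emph{et al.}~\cite{Ito} added vertex weights, which express the value of each user. We use their model.

A game $(k,G,w)$ consists of $k$ players $p_1,\dots,p_k$, an undirected graph $G=(V,E)$ with $n$ vertices, and weights $w\colon V\to\mathbb Z$. The graph is \emph{unweighted} if all weights are one. At time $0$ each player chooses a vertex, her \emph{seed}. A vertex chosen by exactly one player is \emph{dominated} by her, and a vertex chosen by several players is \emph{neutral}. Dominated and neutral vertices are \emph{decided}, and their state never changes. At time $j\ge1$, every undecided vertex with a neighbor dominated by time $j-1$ becomes decided. It is dominated by $p_i$ if all such neighbors belong to $p_i$, and it is neutral otherwise.

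For a profile $\vec s\in V^k$, the \emph{utility} $U_i(\vec s)$ is the total weight that $p_i$ eventually dominates. Let $(\vec s_{-i},v)$ be the profile in which $p_i$ has moved her seed to $v$. For $\alpha\ge1$, we call $\vec s$ an \emph{$\alpha$-equilibrium} if
\[
U_i(\vec s_{-i},v)\le\alpha\, U_i(\vec s)\qquad\text{for every $i$ and every $v\in V$.}
\]
Thus a $1$-equilibrium is a pure Nash equilibrium.

Neutral vertices distinguish this game from the Voronoi game~\cite{DT}, in which every vertex goes to its nearest seeds. Since a neutral vertex transmits nothing, a new seed can help a rival by blocking a third player. Utilities are therefore not monotone in the set of opponents, even on a tree.

Earlier work on pure equilibria of the game concerns the case $\alpha=1$. Two players may have no Nash equilibrium on a graph of diameter two~\cite{Takehara}. On an unweighted tree two players always have one, but three players need not~\cite{SM}. The existence question has been settled for unweighted paths and cycles~\cite{BFT}, and studied for graphs of small diameter~\cite{Enomoto}, weighted paths and cycles~\cite{LS}, and subclasses of chordal graphs~\cite{Fukuzono}. Etesami and Ba\c{s}ar~\cite{EB} proved that deciding existence is NP-hard. Ito \emph{et al.}~\cite{Ito} proved NP-hardness for series-parallel graphs with nonnegative weights and for forests with arbitrary weights. They also gave a pseudo-polynomial-time algorithm for forests of weighted paths, and polynomial-time algorithms for chain, cochain and threshold graphs. These results do not say whether a game without an equilibrium is nearly stable or far from it.

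In this paper we determine, up to a constant factor, how much stability can be guaranteed in terms of the \emph{cyclomatic number}, the least number of edges whose deletion leaves a forest. For nonnegative weights and any number of players, we obtain two positive results:
\begin{description}
\item[(i)] every forest has a $16$-equilibrium (Theorem~\ref{thm:forest});
\item[(ii)] every graph of cyclomatic number $r$ has an $O(r+1)$-equilibrium (Theorem~\ref{thm:general}).
\end{description}
Both profiles can be computed in polynomial time. We know of no earlier constant-factor guarantee for an arbitrary number of players, even on unweighted trees. Four negative results show the limits of (i) and (ii):
\begin{description}
\item[(iii)] a factor $\Omega(r)$ can be necessary for two players on an unweighted graph (Theorem~\ref{thm:linear});
\item[(iv)] no constant suffices for unweighted cacti, even those that become forests when one vertex is deleted (Theorem~\ref{thm:cactus});
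\item[(v)] no constant below $2$ suffices for paths with weights in $\{0,1\}$ (Theorem~\ref{thm:path});
\item[(vi)] no constant suffices for three players on trees with one negative weight (Theorem~\ref{thm:negative}).
\end{description}
By (iv), the factor in (ii) cannot be replaced by any function of the treewidth or of the feedback vertex number. The best constant for forests lies between $2$ and $16$; we do not determine it.

Our starting point is the \emph{boundary} of Ito \emph{et al.}~\cite{Ito}: a number that every player attains and that no additional player could exceed. We first show that every nonnegatively weighted forest has a seed set with any prescribed nonnegative boundary, provided that the number of seeds is left free and the seeds need not form an exact equilibrium. This step adapts to neutral vertices the fixed-quota equilibria of Greenberg and Weber~\cite{GW} and the leaves-to-root construction of stable coalitions of Demange~\cite{Demange}. Prescribing the number of players is a different matter: in the electoral model, exact equilibria then cease to exist in general~\cite{GS}. Our main step is an interpolation between the seed sets of two consecutive boundaries, which passes through every intermediate number of players and loses only a constant factor. For Hotelling games, which have no blocking, approximate equilibria are known on networks with a regular density and sufficiently many players~\cite{Fournier}, and exact and additive approximate equilibria on a line have been studied algorithmically~\cite{BP}.

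Section~\ref{sec:negative} contains the negative results. Section~\ref{sec:forests} gives the algorithm for forests, and Section~\ref{sec:general} extends it to all graphs.

\section{Nonexistence of Approximate Equilibria}\label{sec:negative}

We treat unweighted graphs in Section~\ref{ssec:unweighted}, paths with nonnegative weights in Section~\ref{ssec:nonnegative}, and trees with arbitrary weights in Section~\ref{ssec:arbitrary}.

\subsection{Unweighted Graphs}\label{ssec:unweighted}

\begin{theorem}\label{thm:linear}
For every $m\ge1$ there is a connected unweighted graph of cyclomatic number $9m+1$ on which two players have no $\alpha$-equilibrium with $\alpha<m/3$.
\end{theorem}

\noindent[Construction]

Take a triangle $c_0c_1c_2$, with indices modulo $3$. For each $i$, add $m$ \emph{gadgets of type $i$}. A gadget consists of a \emph{prize} $x$, three \emph{connectors} $y,y',y''$ adjacent to $x$, and $L=12m+3$ leaves adjacent to $x$. In a gadget of type $i$, join $y$ to $c_i$, join $y'$ to $c_i$ and $c_{i+1}$, and join $y''$ to $c_{i+2}$. Without the leaves, the graph has $L$ vertices and $21m+3$ edges, so its cyclomatic number is $9m+1$.

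\begin{lemma}\label{lem:loser}
In every profile, some player dominates at most two prizes.
\end{lemma}
\begin{proof}
A player who dominates no triangle vertex is confined to one gadget. Suppose therefore that both players dominate triangle vertices, and let $j$ be the first time at which such a vertex is dominated. Both players must obtain one at time $j$, and no triangle vertex is dominated later. We can thus name the players $p,p'$ and choose $i$ so that $p$ dominates $c_i$, while $c_{i+1}$ is the only triangle vertex of $p'$.

Every gadget has a connector adjacent to $c_i$ but not to $c_{i+1}$: it is $y$, $y''$ and $y'$ for the types $i$, $i+1$ and $i+2$, respectively. In a gadget without a seed, nothing is decided before time $j+1$, and $p$ dominates this connector at time $j+1$. Hence $p'$ does not obtain its prize. At most two gadgets contain a seed.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:linear}]
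The player of Lemma~\ref{lem:loser} has utility at most $3L$. If her opponent has chosen $c_{i+1}$, she moves to $c_i$. In every gadget of type $i$, she then dominates $y$ at time $1$, when $y'$ turns neutral and $y''$ is still undecided, so she obtains the prize. If her opponent has chosen a vertex of a gadget, she moves to $c_i$, where $i$ differs from the type of that gadget. The opponent then obtains no triangle vertex, and again she obtains all prizes of type $i$. In both cases her new utility is at least $mL$.\qed
\end{proof}

That graph has many overlapping cycles. The next theorem concerns \emph{cacti}, the connected graphs in which every edge lies on at most one cycle.

\begin{theorem}\label{thm:cactus}
For every $\alpha$ there is a game on an unweighted cactus that has no $\alpha$-equilibrium. The cactus can be chosen so that all its cycles pass through one vertex.
\end{theorem}

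\noindent[Construction]

Fix an integer $q\ge2$. Take a vertex $c$ and $q^3$ gadgets. Each gadget consists of a cycle $c,z,z',x,y',y,c$, a vertex $a$ adjacent to $z$, and a path $z',b',b$. The gadgets share only $c$. Call all copies of $a$ and $b$ \emph{anchors}, and join one further vertex $o$ to one anchor. This \emph{skeleton} has $L=8q^3+2$ vertices. Assign the \emph{value} $1$ to every $x$, the value $q$ to $o$, the value $q^2$ to $c$, the value $3q^4$ to every anchor, and $0$ to the rest. Attach $Lh$ leaves to each vertex of value $h$. There are $k=2q^3+2$ players, two more than there are anchors.

The value of a player is the total value of the skeleton vertices that she dominates. Since $k\le L$, it differs by at most $1$ from her utility divided by $L$.

\begin{lemma}\label{lem:cactus}
In every profile, for some $\beta\ge1$, a player of value at most $\beta$ can move and obtain value at least $q\beta$.
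\end{lemma}
\begin{proof}
Some player dominates no anchor and has value at most $3q^3$. If an anchor is unoccupied, she moves there. If all anchors are occupied and one is chosen twice, then a player on it has value $0$ and can move to $o$ or $c$, one of which is free. So assume that each anchor holds exactly one player, and let $p,p'$ be the other two players.

If neither has chosen $c$, one of them does not dominate $c$. She has value at most $q$, and obtains at least $q^2$ at $c$. If $p$ has chosen $c$ and $p'$ does not dominate $o$, then $p'$ has value at most $1$, and obtains $q$ at $o$.

Finally, suppose that $p$ has chosen $c$ and $p'$ dominates $o$. In every gadget, $z$ turns neutral at time $1$, the player on $b$ dominates $z'$ at time $2$, and $x$ turns neutral at time $3$. Thus $p$ has value $q^2$. Let $p$ move to a copy of $y$. She dominates $c$ at time $1$. In every gadget, the player on $a$ now dominates $z$ at time $1$, so $z'$ turns neutral at time $2$. Hence $p$ dominates every $x$, and has value $q^2+q^3$.\qed
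\end{proof}

The move in Lemma~\ref{lem:cactus} raises a utility from at most $(\beta+1)L$ to at least $(q\beta-1)L$. As $(q\beta-1)/(\beta+1)\ge(q-1)/2$, Theorem~\ref{thm:cactus} follows by taking $q>2\alpha+1$.

\subsection{Nonnegative Integer Weights}\label{ssec:nonnegative}

\begin{theorem}\label{thm:path}
For every $\alpha<2$ there is a game on a path with weights in $\{0,1\}$ that has no $\alpha$-equilibrium.
\end{theorem}
\begin{proof}
Choose $k$ with $(2-\alpha)(k-2)\ge2\alpha$, and let $N$ be large. Take the path $1,2,\dots,2^N$, with weight $1$ exactly on the powers of two. In an $\alpha$-equilibrium every utility is positive, since some vertex of weight $1$ is free. So the seeds are distinct, say $s_1<\dots<s_k$. Let $g_0,\dots,g_k$ be the weights of the $k+1$ gaps that they leave, from left to right, and put $g=\max_j g_j\ge(N-k)/(k+1)$.

Every interval $(x/2,x]$ contains at most one power of two. Hence, for $i\ge2$, the player on $s_i$ has utility at most $h_i=g_i+1$. For the same reason she can obtain at least $g_j-1$ from gap $j$, using its first vertex if $j\ge1$ and its last vertex if $j=0$. At $s_{i-1}+1$ she obtains at least $g_{i-1}+g_i-1$. Therefore
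\[
\alpha h_i\ge g-1\quad\text{and}\quad \alpha h_i\ge h_{i-1}+h_i-3\qquad(3\le i\le k).
\]
Summing the second inequality gives $(2-\alpha)\sum_{i=3}^k h_i\le g+1+3k$. By the first inequality, the left side is at least $2(g-1)$. Thus $g\le3k+3$, which is false for large $N$.\qed
\end{proof}

\subsection{Arbitrary Integer Weights}\label{ssec:arbitrary}

\begin{theorem}\label{thm:negative}
For every $\alpha$ there is a weighted tree with exactly one negative weight on which three players have no $\alpha$-equilibrium.
\end{theorem}
\begin{proof}
Fix an integer $q>\alpha+1$. Take a path $c,z,z',a,o$ with weights $q^2$, $-q^3$, $0$, $4q^4$, $q$, and attach $q^3$ leaves of weight $1$ to $c$. If $a$ is free, a player with utility at most $3q^3$ obtains at least $3q^4$ there. If $a$ is chosen more than once, a player on it obtains positive utility at $o$ or $c$. So let exactly one player choose $a$, and call the others $p,p'$.

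If neither has chosen $c$, one of them has utility at most $q$ and obtains at least $q^2-1$ at $c$. If $p$ has chosen $c$ and $p'$ has not chosen $o$, then $p'$ has utility at most $1$ and obtains $q$ at $o$. If they have chosen $c$ and $o$, then $p$ dominates $z$ and has utility $q^2$. By moving to a leaf at $c$, she makes $z$ neutral and obtains $q^2+q^3$.\qed
\end{proof}

\section{Algorithms for Forests}\label{sec:forests}

From now on all weights are nonnegative integers, and $W$ denotes their sum. Running times count arithmetic operations on integers of $O(\log(n+W))$ bits.

\begin{theorem}\label{thm:forest}
Let $F$ be a forest with $n$ vertices and nonnegative integer weights $w$. For every $k$, the game $(k,F,w)$ has a $16$-equilibrium. For $k\le n$, one can be found in $O(n^3\log(W+2))$ time.
\end{theorem}

If $k>n$, any profile that occupies every vertex is a Nash equilibrium, on any graph. We therefore assume $k\le n$, and construct profiles with distinct seeds. Section~\ref{ssec:free} solves the problem when the number of players is left free, and Section~\ref{ssec:fixed} proves the theorem.

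\subsection{A free number of players}\label{ssec:free}

\noindent{\bf Idea and definitions.}

We identify a profile with its set $S$ of seeds, and write $S+v$ and $S-v$ for adding and removing a vertex. Let $\tau_S(x)$ be the time at which $x$ is decided, or $\infty$ if it never is. Let $R(v,S)$ be the set dominated from $v$ when the seeds are $S\cup\{v\}$. Thus $s\in S$ has utility $w(R(s,S))$, and obtains $w(R(v,S-s))$ by moving to $v\notin S$. A move to another player's seed yields $0$ and can be ignored. We write $d$ for distance, and add a subscript to $R$ or $d$ when the graph has to be named.

In a tree, each $x\in R(v,S)$ is dominated at time $d(v,x)$. In a rooted tree $T$, we write $T_y$ for the subtree rooted at $y$, and count $y$ as an ancestor of itself. The \emph{top} of a subtree is its vertex nearest to the root.

The following two facts take the place of monotonicity. The first is immediate by induction on $j$.

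\begin{lemma}\label{lem:local}
In any graph, the state of a vertex $x$ at time $j$, including the seed that dominates it, depends only on the subgraph induced by the ball of radius $j$ around $x$ and on the seeds in this ball.
\end{lemma}

\begin{lemma}\label{lem:entry}
Let $S$ be a seed set in a tree $T$, and let $v\notin S$. Then $x\in R(v,S)$ if and only if $d(v,z)<\tau_S(z)$ for every $z$ on the path from $v$ to $x$.
\end{lemma}
\begin{proof}
Root $T$ at $v$. For $z\ne v$ with parent $y$, let $\lambda$ be the time at which $z$ is decided in the game on $T_z$ alone. Nothing passes through $z$ before it is decided. Hence $z\in R(v,S)$ if and only if $y\in R(v,S)$ and $d(v,z)<\lambda$. For the same reason,
\[
\min\{\lambda,\tau_S(y)+1\}\le\tau_S(z)\le\lambda .
\]
So if $d(v,y)<\tau_S(y)$, then the conditions $d(v,z)<\lambda$ and $d(v,z)<\tau_S(z)$ are equivalent. The lemma follows by induction along the path.\qed
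\end{proof}

We say that a subtree $X$ is \emph{exposed} to a nonempty set $I\subseteq X$ in $(T,S)$ if
\[
d(I,x)<\tau_S(x)\qquad\text{for every }x\in X .
\]
Such a subtree contains no seed, and it stays exposed if $I$ is enlarged within $X$. By Lemma~\ref{lem:entry}, $R(v,S)$ is exposed to $\{v\}$ for every $v\notin S$. Conversely, if $X$ is exposed to $I$, then
\begin{equation}\label{eq:nearest}
x\in R(u,S)\quad\text{whenever $x\in X$ and $u$ is a vertex of $I$ nearest to $x$.}
\end{equation}
Indeed, $u$ is also nearest to every vertex on its path to $x$, so Lemma~\ref{lem:entry} applies. The next lemma says that an extra seed can be handled by one extra vertex in $I$.

\begin{lemma}\label{lem:add}
Let $X$ be exposed to $I$ in $(T,S)$. Let $s\notin S$, and suppose that the vertex $z$ of $X$ nearest to $s$ belongs to $I$. Then every $x\in X$ lies in $R(u,S+s)$ for some vertex $u$ of $I$ nearest to $x$. If $s\notin X$, then $X$ is also exposed to $I$ in $(T,S+s)$.
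\end{lemma}
\begin{proof}
For $x\in X$ we have $d(I,x)\le d(z,x)=d(s,x)-d(s,z)$. If $d(I,x)<d(s,x)$, then the ball of radius $d(I,x)$ around $x$ misses $s$. Both assertions for $x$ then follow from \eqref{eq:nearest} and Lemma~\ref{lem:local}. Otherwise $s=z$ is a vertex of $I$ nearest to $x$, and $x\in R(s,S)=R(s,S+s)$.\qed
\end{proof}

\noindent{\bf Algorithm.}

The basic subroutine finds a seed set that consists of exactly those vertices that can collect a given quota against it. It makes one pass from the leaves to the root and one pass back, as in~\cite{Demange}. The proof is in Appendix~\ref{app:quota}.

\begin{lemma}\label{lem:quota}
Let $T$ be a rooted tree with $n$ vertices and nonnegative weights, and let $\theta\ge0$. Suppose that a set $Z(v,y)\subseteq T_y$ is given for each $y$ and each $v\in T_y$. In $O(n^3)$ time one can find a set $A$ such that a vertex $v$ belongs to $A$ if and only if it has an ancestor $y$ with
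\begin{equation}\label{eq:quota}
y\in R(v,A)\quad\text{and}\quad w\bigl(R(v,A)\cap Z(v,y)\bigr)\ge\theta .
\end{equation}
\end{lemma}

\begin{corollary}\label{cor:free}
For every forest $F$ with nonnegative weights and every $\theta\ge0$, there is a set $A$ such that each seed in $A$ has utility at least $\theta$, while $w(R(v,A))<\theta$ for all $v\notin A$. If $A$ is nonempty, it is a $2$-equilibrium of $(|A|,F,w)$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:quota} to each tree with $Z(v,y)=T_y$. Taking for $y$ the top of $R(v,A)$ gives the first assertion. Let $s\in A$ move to $v\notin A$, and put $X=R(v,A-s)$. If $s$ and $v$ lie in different trees, then $X=R(v,A)$. Otherwise Lemma~\ref{lem:add} gives $X\subseteq R(v,A)\cup R(z,A)$, where $z$ is the vertex of $X$ nearest to $s$. Each of these sets either has weight less than $\theta$ or equals $R(s,A)$.\qed
\end{proof}

\subsection{A prescribed number of players}\label{ssec:fixed}

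\noindent{\bf Idea and definitions.}

The size of $A$ can jump as $\theta$ changes. On an unweighted star with $n\ge3$ vertices, all vertices are seeds for $\theta=1$, whereas the center alone is a solution for $\theta=2$. We fill such a jump by traversing the tree in depth-first order, using one solution on the finished subtrees and the other on the untouched ones. All the places where the two solutions meet lie along one path, and we repair them by a greedy scan of that path.

For this to work, a seed must keep its quota whatever happens outside its own subtree. We therefore count only vertices that it reaches before any outside influence can. Given an integer $\theta\ge0$, let $A^\theta$ be the output of Lemma~\ref{lem:quota} for
\[
Z(v,y)=\{x\in T_y : d(v,x)\le d(y,x)\}.
\]
Then $A^0=V(T)$ and $A^{W+1}=\emptyset$.

Fix an integer $t\ge0$, and let $\theta\in\{t,t+1\}$. A weight of at least $\theta$ is then at least $t$, and a weight below $\theta$ is at most $t$. Write $A=A^\theta$ and $N(v,y)=R(v,A)\cap Z(v,y)$. The \emph{home} $h(s)$ of $s\in A$ is its lowest ancestor satisfying \eqref{eq:quota}. A seed dominates the whole path to its home, so different seeds have different homes. For every ancestor $y\in R(v,A)$ of a vertex $v$,
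\begin{equation}\label{eq:small}
w(N(v,y))\le t\quad\text{if $v\notin A$, or if $v\in A$ and $y$ is strictly below $h(v)$.}
\end{equation}
For a vertex $c$, put $A_c=\{s\in A:h(s)\in T_c\}$. We call the rooted tree $T_c$ with the seeds $A_c$ a \emph{block} of quota $\theta$.

\begin{lemma}\label{lem:block}
Let $H$ be a tree containing $T_c$, in which no vertex of $T_c$ other than $c$ has a neighbor outside $T_c$. Let $S$ be a seed set in $H$ with $S\cap T_c=A_c$.
\begin{description}
\item[(a)] For each $s\in A_c$, the vertices $x\in R_H(s,S)\cap T_c$ with $d(s,x)\le d(c,x)$ have total weight at least $t$.
\item[(b)] If $X$ is exposed to $I$ in $(H,S)$, then $w(X\cap T_c)\le(2|I\cap T_c|+2)\,t$.
\end{description}
\end{lemma}
\begin{proof}
A seed in $(A\cap T_c)\setminus A_c$ dominates $c$ in $(T,A)$. Hence there is at most one such seed; call it $s^*$.

(a) Let $y=h(s)$. The seed $s^*$ is not in $T_y$, since otherwise it would dominate $y$ in $(T,A)$. So $S$ and $A$ agree on $T_y$. For $x\in N(s,y)$, the ball of radius $d(s,x)\le d(y,x)$ around $x$ lies in $T_y$. By Lemma~\ref{lem:local}, $s$ dominates all of $N(s,y)$ in $(H,S)$. This set has weight at least $t$, and $d(y,x)\le d(c,x)$ on it.

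(b) Suppose that $Y=X\cap T_c$ is nonempty, and let $z$ be its top. If $s^*$ exists and lies in $T_z$, let $z'$ be the vertex of $Y$ nearest to $s^*$, and put $A'=A-s^*$. Otherwise put $z'=z$ and $A'=A$. In either case $S$ and $A'$ agree on $T_z$.

Let $J=(I\cap T_c)\cup\{z,z'\}$. If $I$ has a vertex outside $T_c$, then $z=c$. Therefore $d(J,x)\le\min\{d(I,x),d(z,x)\}$ for all $x\in Y$. In particular, the ball of radius $d(J,x)$ around $x$ lies in $T_z$. By Lemma~\ref{lem:local}, $Y$ is exposed to $J$ in $(T,A')$. By \eqref{eq:nearest} or Lemma~\ref{lem:add}, we can assign each $x\in Y$ to a nearest vertex $u\in J$ with $x\in R(u,A)$. Note that $Y$ contains no vertex of $A$ except possibly $s^*$, in which case $z'=s^*$.

First let $u\in\{z,z'\}$. We claim that $z\in R(u,A)$. This is clear if $u=z$. Otherwise $u$ lies on the path from $s^*$ to $z$, and $s^*$ dominates each vertex $x$ of that path at time $d(s^*,x)$. This proves the claim if $u=s^*$, and Lemma~\ref{lem:entry} proves it if $u\ne s^*$. The vertices assigned to $u$ lie in $N(u,z)$, so they weigh at most $t$ by \eqref{eq:small}.

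Any other $u\in J$ is not in $A$. Let $y$ be the top of $R(u,A)$. This subtree is exposed to $\{u,y\}$, so \eqref{eq:nearest} gives $R(u,A)\subseteq N(u,y)\cup N(y,y)$. By \eqref{eq:small}, it weighs at most $2t$. Summing over $J$ proves (b).\qed
\end{proof}

We now state the invariant of the interpolation. Let $H$ be a tree with a seed set $S$ and a nonempty set $P$ of vertices, called \emph{ports}. We say that $(H,S)$ is \emph{$t$-good} with ports $P$ if the following hold.
\begin{description}
\item[(G1)] For each $s\in S$, the vertices $x\in R(s,S)$ with $d(s,x)\le d(P,x)$ have total weight at least $t$.
\item[(G2)] Every subtree exposed to a set of $p$ vertices has weight at most $(5p+6)\,t$.
\end{description}
Removing a port preserves both conditions. In Section~\ref{sec:general}, the ports will be the vertices at which $H$ is attached to the rest of a graph.

\smallskip
\noindent{\bf Scanning a path.}

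Let $H$ consist of a path $y_1,\dots,y_\ell$, called the \emph{spine}, and disjoint blocks of quota $t$ or $t+1$. The root of each block is joined by an edge to one spine vertex. One block attached to $y_\ell$ may be designated as the \emph{end block}; all others are \emph{side blocks}. The ports are $y_1$ and $y_\ell$. We also allow $\ell=0$, in which case $H$ is the end block and its root is the port.

For $a\le b$, let $H[a,b]$ consist of $y_a,\dots,y_b$ and their side blocks. For $a\le u\le b$, run the game on $H[a,b]$ with the seeds of these blocks and the seed $y_u$. Let $C(a,u,b)$ be the set of vertices $x$ that are dominated from $y_u$ and satisfy
\begin{equation}\label{eq:middle}
d(y_u,x)\le\min\{d(y_a,x),d(y_b,x)\}.
\end{equation}
By Lemma~\ref{lem:local}, whether $y_u$ dominates a vertex satisfying \eqref{eq:middle} is unaffected by attaching further trees, with any seeds, at $y_a$ and $y_b$. In particular,
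\begin{equation}\label{eq:mono}
C(a,u,b)\subseteq C(a',u,b)\qquad\text{for }a'\le a .
\end{equation}

The \emph{scan} with quota $\theta\in\{t,t+1\}$ starts with $a=1$, and performs the following step for $b=1,\dots,\ell$.
\begin{quote}
If $w(C(a,u,b))\ge\theta$ for some $u\in[a,b]$, take the largest such $u$ and put a seed on $y_u$. Call $y_b$ the \emph{home} of this seed, call $[a,b]$ a \emph{segment}, and set $a:=b+1$.
\end{quote}
Any indices left at the end form a last segment without a seed. Step $b$ depends only on $H[1,b]$ and the seeds of its blocks.

\begin{lemma}\label{lem:scan}
Let $S$ consist of the seeds of all blocks and the seeds placed by the scan. Then $(H,S)$ is $t$-good.
\end{lemma}
\begin{proof}
Condition (G1) holds for the seeds of blocks by Lemma~\ref{lem:block}(a). The seed $y_u$ of a segment $[a,b]$ is the only spine seed in $H[a,b]$. It therefore dominates $C(a,u,b)$ in $(H,S)$, which gives (G1) for it.

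For (G2), let $X$ be exposed to $I$, where $|I|=p$. If $X$ misses the spine, it lies in one block and Lemma~\ref{lem:block}(b) suffices. Otherwise $X$ meets the spine in an interval without seeds. Every segment except possibly the last contains a seed, so the segments divide this interval into at most two \emph{runs}.

We claim that $w(C(a,u,b))\le t$ for every run $[a,b]$ and every $u\in[a,b]$. Let $a'$ be the first index of the segment containing the run. At step $b$, the scan either placed no seed, or placed one at an index smaller than $a$, since the run has none. In both cases $w(C(a',u,b))<\theta$, because the scan takes the largest admissible index. The claim follows from \eqref{eq:mono}.

Call a block \emph{special} if it meets $I$ or is the end block. There are at most $p+1$ special blocks. By Lemma~\ref{lem:block}(b), the part of $X$ in them weighs at most $(2p+2(p+1))\,t=(4p+2)\,t$.

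Let $J$ consist of the end vertices of the runs and, for each vertex of $I$, the spine vertex nearest to it. Then $J\subseteq X$ and $|J|\le p+4$. Consider $x\in X$ outside the special blocks, and let $[a,b]$ be the run containing the spine vertex nearest to $x$. Every path from $I\cup J$ to $x$ meets $J\cap\{y_a,\dots,y_b\}$. Hence some $y_u$ in the latter set is a vertex of $I\cup J$ nearest to $x$. Then \eqref{eq:middle} holds, and $x\in R(y_u,S)$ by \eqref{eq:nearest}. As the run contains no seed, $x\in C(a,u,b)$. The part of $X$ outside the special blocks is thus covered by at most $p+4$ sets of weight at most $t$. In total, $w(X)\le(5p+6)\,t$.\qed
\end{proof}

\noindent{\bf Algorithm.}

\begin{lemma}\label{lem:interpolate}
Let $T$ be a rooted tree with $n$ vertices. In $O(n^3)$ time one can compute a sequence of seed sets from $A^t$ to $A^{t+1}$ such that consecutive sizes differ by at most one, and each set is $t$-good with the root as the only port.
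\end{lemma}
\begin{proof}
Traverse $T$ in depth-first order. We define one seed set when the traversal enters a vertex $c$, and one when it leaves $c$. The spine consists of the proper ancestors of $c$, starting at the root. The end block is $T_c$, with quota $t$ on entering and quota $t+1$ on leaving. Every other subtree hanging from the spine is a side block, with quota $t+1$ if it is finished and quota $t$ if it is untouched. Scan the spine with quota $t$. The resulting set is $t$-good by Lemma~\ref{lem:scan}. The first set is $A^t$, and the last is $A^{t+1}$.

In each set, every vertex is the home of at most one seed, so the size of the set is the number of homes. Whether a vertex off the spine is a home depends only on the quota of its block. Whether $y_b$ is a home depends only on $H[1,b]$ and the seeds of its blocks. There are four kinds of consecutive events:
\begin{itemize}
\item entering $c$, then entering its first child;
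\item leaving a child of $c$, then entering the next child of $c$;
\item leaving the last child of $c$, then leaving $c$;
\item entering a leaf $c$, then leaving it.
\end{itemize}
In each case the proper ancestors of $c$ keep their side blocks, and every other vertex except $c$ keeps the quota of its block. Hence only $c$ can gain or lose the status of a home, and the size changes by at most one.

There are $2n$ events. Each requires at most one new step of the scan, which takes $O(n^2)$ time.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:forest}]
Root every tree of $F$, and let $S^\theta$ be the union of their sets $A^\theta$. Since $|S^0|=n\ge k$ and $|S^{W+1}|=0$, bisection finds an integer $t\ge0$ with
\[
|S^t|\ge k>|S^{t+1}|.
\]
This requires $O(\log(W+2))$ evaluations of $S^\theta$, and does not require $|S^\theta|$ to be monotone. Apply Lemma~\ref{lem:interpolate} to one tree after another. Some set $S$ along the way has exactly $k$ seeds, and it is $t$-good on every tree.

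Let $s\in S$ have utility $U$. By (G1), $U\ge t$. Let $s$ move to $v\notin S$, and put $X=R(v,S-s)$. By (G2), $w(R(v,S))\le11t$. If $s$ and $v$ lie in different trees, then $X=R(v,S)$ and we are done. Otherwise apply Lemma~\ref{lem:add} with $I=\{v,z\}$, where $z$ is the vertex of $X$ nearest to $s$. If $s\notin X$, then $X$ is exposed to $I$ under $S$, and (G2) gives $w(X)\le16t\le16U$. If $s\in X$, then $X\subseteq R(v,S)\cup R(s,S)$, and $w(X)\le11t+U\le12U$.\qed
\end{proof}

\section{Algorithm for General Graphs}\label{sec:general}

We finally prove the upper bound that matches Theorem~\ref{thm:linear}. The constants are not optimized.

\begin{theorem}\label{thm:general}
Let $G$ be a graph with $n$ vertices and nonnegative integer weights $w$, in which every component has cyclomatic number at most $r$. For every $k$, the game $(k,G,w)$ has a $(440r+221)$-equilibrium. For $k\le n$, one can be found in $O(n^3\log(W+2))$ time.
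\end{theorem}

A \emph{$t$-good partition} for a seed set $S$ is a partition of $V$ into induced trees, called \emph{pieces}, with the following properties. Each piece $H$ has one or two ports, only its ports have neighbors outside $H$, and $(H,S\cap H)$ is $t$-good with these ports.

\begin{lemma}\label{lem:pieces}
If $S$ has a $t$-good partition with at most $q$ pieces in each component of $G$, then $S$ is a $(88q+45)$-equilibrium.
\end{lemma}
\begin{proof}
Let $s\in S$ have utility $U$. By (G1) and Lemma~\ref{lem:local}, $U\ge t$. Let $s$ move to $v\notin S$, and put $X=R_G(v,S-s)$. Split $X$ into the connected components of its intersections with the pieces. Since $X$ is connected and contains $v$, each part contains $v$ or a port. So there are at most $2q+1$ parts.

Let $Y$ be a part, lying in the piece $H$. For each port of $H$, and for each of $v$ and $s$ that lies in $H$, take the vertex of $Y$ nearest to it in $H$. These vertices form a set $I$ with $1\le|I|\le4$. We claim that $Y$ is exposed to $I$ in $(H,(S-s)\cap H)$.

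Let $x\in Y$ and $j=d_H(I,x)$. Every port has distance at least $j$ from $x$ in $H$, so the ball of radius $j$ around $x$ is the same in $G$ as in $H$. Consider the game on $G$ with seeds $S-s+v$, in which $x$ is eventually dominated from $v$. If the ball misses $v$, then $x$ is undecided at time $j$. By Lemma~\ref{lem:local}, the same holds in $(H,(S-s)\cap H)$. If the ball contains $v$, then the choice of $I$ forces $v\in Y$ and $d_H(v,x)=j$. The path from $v$ to $x$ in $H$ then lies in $Y$, so $x$ is dominated from $v$ by time $j$. By Lemma~\ref{lem:local}, $x\in R_H(v,(S-s)\cap H)$. Lemma~\ref{lem:entry} shows again that $x$ is undecided at time $j$ in $(H,(S-s)\cap H)$. This proves the claim.

By \eqref{eq:nearest}, or by Lemma~\ref{lem:add} if $s\in H$, every $x\in Y$ lies in $R_H(u,S\cap H)$ for some nearest $u\in I$. If $u\ne s$, then $u\notin S$, and this set weighs at most $11t$ by (G2). If $u=s$, then no port is closer to $x$ than $s$ is, and Lemma~\ref{lem:local} gives $x\in R_G(s,S)$. Thus $w(Y\setminus R_G(s,S))\le44t$. Summing over the parts,
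\[
w(X)\le U+44(2q+1)\,t\le(88q+45)\,U .
\]
This proves the lemma.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:pieces}, it suffices to find $k$ seeds that have a $t$-good partition, for some $t$, with at most $5r+2$ pieces in each component. A component that is a tree forms one piece, and is treated as in the proof of Theorem~\ref{thm:forest}.

In a component with cyclomatic number $r'\ge1$, delete leaves repeatedly until a \emph{core} of minimum degree at least two remains. The component consists of the core and one tree $T_y$ rooted at each core vertex $y$. We divide the core into induced paths, called \emph{threads}. If the core is a cycle, the threads are one vertex and the remaining path. Otherwise the threads are the single vertices of core degree at least three and the paths left after deleting them. There are at most $2r'-2$ of the former, by counting degrees. There are at most $3r'-3$ of the latter, since each corresponds to an edge of the multigraph obtained by suppressing the vertices of degree two. In both cases there are at most $5r$ threads, and only the ends of a thread have core neighbors outside it. Fix an orientation of each thread.

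For an integer $\theta\ge0$, define $S^\theta$ as follows. Compute $A^\theta$ in each tree component and in each $T_y$. Use it unchanged on the tree components. Regard each thread as a spine whose side blocks, of quota $\theta$, are the subtrees rooted at the children of its vertices. Scan it with quota $\theta$, forwards if $\theta$ is even and backwards if $\theta$ is odd. Again $|S^0|=n$ and $|S^{W+1}|=0$, so bisection finds $t$ with $|S^t|\ge k>|S^{t+1}|$. By Lemma~\ref{lem:scan}, each thread with its blocks is a $t$-good piece under both $S^t$ and $S^{t+1}$.

We pass from $S^t$ to $S^{t+1}$ by treating one tree component or thread at a time. For a tree component we use Lemma~\ref{lem:interpolate}. Number a thread $y_1,\dots,y_\ell$ in the direction of its scan with quota $t+1$; its scan with quota $t$ then starts at $y_\ell$. For $0\le j\le\ell$, \emph{stage $j$} divides the thread and its blocks into the following two pieces, of which one may be empty:
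\begin{itemize}
\item the spine $y_1,\dots,y_j$, with blocks and scan of quota $t+1$;
\item the spine $y_\ell,\dots,y_{j+1}$, with blocks and scan of quota $t$.
\end{itemize}
Stage $0$ agrees with $S^t$, and stage $\ell$ agrees with $S^{t+1}$. Between stages $j-1$ and $j$, we detach $T_{y_j}$ as a third piece with port $y_j$, and let it run through the sequence of Lemma~\ref{lem:interpolate}. Detaching $T_{y_j}$ undoes the last step of one scan, and attaching it to the other spine adds a last step to the other scan. In either operation, only $y_j$ can gain or lose the status of a home.

The number of seeds thus changes by at most one at every step, and at some point it equals $k$. At that point all pieces are $t$-good, and each component has at most $5r+2$ of them. Each evaluation of $S^\theta$ takes $O(n^3)$ time, as does the whole interpolation.\qed
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:quota}}\label{app:quota}

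The first pass proposes a seed for some of the subtrees. The second pass accepts a proposal unless the root of that subtree is reached at least as early by another seed. All times lie in $\{0,1,\dots\}\cup\{\infty\}$, and the minimum of the empty set is $\infty$.

\smallskip
\noindent{\bf From the leaves to the root.}

For each vertex $y$ we define a tentative time $\delta(y)$ at which it is decided, and a tentative time $e(y)$ at which it is dominated. Suppose that both are known for the proper descendants of $y$, and put
\[
D(y)=1+\min\{e(c): c\text{ is a child of }y\}.
\]
For $v\in T_y$, let $Q(v,y)$ be the set of all $x\in T_y$ such that every $z$ on the path from $v$ to $x$ satisfies $d(v,z)<\delta(z)$. Here $D(y)$ is used in place of $\delta(y)$ when $z=y$. We say that $v$ \emph{qualifies} at $y$ if
\[
y\in Q(v,y)\quad\text{and}\quad w\bigl(Q(v,y)\cap Z(v,y)\bigr)\ge\theta .
\]
If some vertex qualifies, let $\sigma(y)$ be a qualifying vertex nearest to $y$, and set $\delta(y)=e(y)=d(\sigma(y),y)$. Otherwise leave $\sigma(y)$ undefined and set $\delta(y)=D(y)$. In that case, set $e(y)=D(y)$ if exactly one child attains the minimum defining $D(y)$, and $e(y)=\infty$ if not. We always have $\delta(y)\le D(y)$ and $\delta(y)\le e(y)$.

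\smallskip
\noindent{\bf From the root to the leaves.}

Starting with $A=\emptyset$, we select some paths and assign labels $\tau(y)\le\varepsilon(y)$ to the vertices. Let $i(y)$ be one plus the $\varepsilon$-label of the parent of $y$, or $\infty$ if $y$ is the root. Apply to $y$ the first of the following rules that fits.
\begin{description}
\item[(R1)] If $y$ lies on a path selected at a proper ancestor, and $s$ is the seed of this path, set $\tau(y)=\varepsilon(y)=d(s,y)$.
\item[(R2)] If $\sigma(y)$ is defined and $\delta(y)<i(y)$, add $\sigma(y)$ to $A$, select the path from $\sigma(y)$ to $y$, and set $\tau(y)=\varepsilon(y)=\delta(y)$.
\item[(R3)] Otherwise set $\tau(y)=\min\{i(y),D(y)\}$. Set $\varepsilon(y)=\tau(y)$ if exactly one of the numbers $i(y)$ and $e(c)+1$, for the children $c$, equals $\tau(y)$. If not, set $\varepsilon(y)=\infty$.
\end{description}
A path selected above $y$ can enter $T_y$ only through $y$, so the selected paths are disjoint. Each set $Q(v,y)$ is computed in $O(n)$ time, and the total time is $O(n^3)$.

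Inspection of the rules gives two facts. First, if $y$ does not fall under (R1), then
\begin{equation}\label{eq:cases}
\begin{array}{ll}
\tau(y)=\delta(y)\text{ and }\varepsilon(y)=e(y)\quad&\text{if }\delta(y)<i(y),\\[2pt]
\tau(y)=i(y)&\text{if }i(y)\le\delta(y).
\end{array}
\end{equation}
Second, $\tau(y)\le\delta(y)$ for every $y$. Under (R1), this holds because the seed of the path qualified at its top.

\smallskip
\noindent{\bf The labels describe the game.}

We show that, with the seeds $A$, each vertex $y$ is decided at time $\tau(y)$, and is dominated if and only if $\varepsilon(y)<\infty$. Seeds have both labels equal to $0$. In a tree, the dominated neighbors of an undecided vertex belong to different players. By induction on time, it therefore suffices to verify the following for every $y\notin A$:
\begin{quote}
$\tau(y)$ is the minimum of $\varepsilon(z)+1$ over the neighbors $z$ of $y$. Moreover, $\varepsilon(y)=\tau(y)$ if exactly one neighbor attains this minimum, and $\varepsilon(y)=\infty$ otherwise.
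\end{quote}
Let $c$ be a child of $y$ that does not fall under (R1). By \eqref{eq:cases}, either $\varepsilon(c)=e(c)$, or both numbers are at least $i(c)\ge\tau(y)+1$. Hence we may replace $\varepsilon(c)$ by $e(c)$ in the verification.

If $y$ falls under (R3), then none of its children falls under (R1), and the statement is exactly the rule (R3). Otherwise $y$ lies on a selected path and is not its seed. Its child on that path has $\varepsilon$-label $\tau(y)-1$. No other child $c$ falls under (R1), and each has $e(c)+1\ge D(y)>\tau(y)$, since the seed of the path qualified. Also $i(y)>\tau(y)$, either by (R2) or because the parent lies on the same path. So the child on the path alone attains the minimum, as required.

\smallskip
\noindent{\bf The set $A$ has the stated property.}

Let $s=\sigma(y)$ be added to $A$ at $y$. By the preceding verification, $s$ dominates its selected path, including $y$. We show by induction on $d(s,x)$ that it dominates every other $x\in Q(s,y)$. The predecessor of $x$ on the path from $s$ is the parent of $x$, and is dominated by $s$. The vertex $x$ does not fall under (R1), since otherwise its parent would lie on the selected path of another seed. We have $i(x)=d(s,x)<\delta(x)\le D(x)$. Hence (R3) applies, and $x$ is dominated from its parent. Thus $Q(s,y)\subseteq R(s,A)$, and \eqref{eq:quota} holds for $s$ and $y$.

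Conversely, let $v\notin A$, and let $y\in R(v,A)$ be an ancestor of $v$. By Lemma~\ref{lem:entry},
\[
d(v,z)<\tau(z)\le\delta(z)\le D(z)\qquad\text{for every }z\in R(v,A).
\]
Therefore $R(v,A)\cap T_y\subseteq Q(v,y)$ and $d(v,y)<\delta(y)$. If \eqref{eq:quota} held, then $v$ would qualify at $y$, which would give $\delta(y)\le d(v,y)$. This contradiction completes the proof.\qed

\end{document}
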